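# Exact Stability Thresholds for Approximate Modified Policy Iteration with Weighted Bellman Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu and Bertsekas proposed an approximate policy iteration method for finite discounted problems. It solves a projected weighted Bellman equation for a mixture of an optimistic update, with weight $1-\gamma$, and the cost of the current policy, with weight $\gamma$. We show that its iterates can grow exponentially even with hard state aggregation, on-policy projection and no simulation noise, and we determine how far the choice of weights can prevent this.

For aggregation and state-independent weights, we give an explicit number $\rho$ such that the iterates are bounded in every problem if $\rho<1$, and unbounded in some on-policy problem if $\rho>1$. For an $m$-step optimistic update, this yields a critical lookahead $N^*$. Any fixed number of steps above $N^*$ ensures boundedness. For $N<N^*$, a single two-policy problem defeats all state- and iteration-dependent weights whose mean lookahead on each aggregate state is at most $N$.

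For a fixed policy, on-policy projection and state-independent weights, we find the worst growth rate over all linear architectures, and show that aggregating states in pairs approaches it. For weights of finite mean, we characterize convergence at all discount factors. With a one-step optimistic update, this gives the exact threshold on $\gamma$ for TD(λ), and shows that every such weight sequence fails when $\gamma\le0.24$.

**Contents:** 1 Overview · 2 Main Ideas · 3 Boundedness under State Aggregation · 4 Convergence for a Fixed Policy · 5 Discussion · References · Appendices

## 1 Overview

In approximate policy evaluation and approximate policy iteration (API) for Markov decision processes (MDP), there are two standard safeguards against divergence. One is state aggregation, whose projection is nonexpansive in the sup-norm [Gor95, TV96]. The other is on-policy projection, which makes temporal difference (TD) methods converge with any linear architecture [TV97].

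Among the main contributions of Yu and Bertsekas [YB12] is an API method that lies between policy iteration and the optimistic methods of [TS10, Ber11]. Given a cost vector $J$ and a policy $\mu$ that is greedy for it, the method approximates

$$(1-\gamma)\,T_\mu^{(\nu)}J+\gamma J^\mu. \tag{1.1}$$

Here $T_\mu^{(\nu)}$ is an average of multistep Bellman mappings and $J^\mu$ is the cost of $\mu$. The approximation is obtained from a projected weighted Bellman equation, whose weights can be left to the simulation algorithm [YB12, Section 5.1.2]. The performance bound stated for the method assumes that the errors in approximating (1.1) are uniformly bounded.

In this paper we show that this assumption can fail when both safeguards are in place. Uniformly bounded errors would imply bounded iterates, and in our examples the iterates grow exponentially. The conditional bound of [YB12] is not contradicted, but it cannot be made unconditional for on-policy aggregation unless the weights are restricted.

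Several earlier works exhibit related failures. An example of Yu, reported in [GRS17], shows that on-policy TD with a state-dependent λ can diverge; it uses features that are not of aggregation type. Winnicki et al. [WLLS21] give unbounded iterates for a form of modified policy iteration that fits general linear features at selected states. Young and Sutton [YS20] show that on-policy aggregation can lead to poor policies even when each policy can be evaluated with zero on-policy error. Our example in Section 3 shares this last property, and in addition its iterates are unbounded. The closest mechanism is that of Daley, Machado and White [DMW24]. They trace the divergence of certain lookup table TD methods to negative weights on multistep returns, and bound the contraction modulus by a sum of absolute values. Our upper bound (Prop. 3.1) is an estimate of that kind. To our knowledge, the stability of the method of [YB12] has not been analyzed before.

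Our main results are the following.

- For aggregation with changing policies, we find the threshold between boundedness and exponential growth, leaving open only the case of equality (Props. 3.1 and 3.2). For an $m$-step optimistic update, the lower bound covers weights that depend on the state and the iteration and are chosen with full knowledge of the problem (Cor. 3.1).
- For a fixed policy, on-policy projection and state-independent weights, we find the worst growth rate over all chains and subspaces. Restricting to hard aggregation with two states per cell does not lower it (Prop. 4.1).
- In the same setting, for weights of finite mean, we give a necessary and sufficient condition for convergence at all discount factors (Prop. 4.2). We derive closed-form thresholds (Cor. 4.1). For an $m$-step optimistic update, we show that no finite-mean weights do much better than geometric ones (Prop. 4.3).

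Section 2 describes the method and gives a six-state example. Sections 3 and 4 treat changing and fixed policies, respectively. The longer verifications are in the appendices.

## 2 Main Ideas

Consider an MDP with $n$ states, finitely many controls and discount factor $\beta\in(0,1)$, in which costs are minimized. A policy $\mu$ has transition matrix $P$, Bellman mapping $T_\mu x=g+\beta Px$ and cost vector $J^\mu$. We write $H=1/(1-\beta)$, and $\mathbf 1$ for the vector of all ones.

### 2.1 The Method as an Oblique Projection

A *weight sequence* is a probability distribution $c=\{c_k\}$ on $\{1,2,\ldots,\infty\}$. Given one such sequence $\{c_{ik}\}$ for each state $i$, the weighted Bellman mapping of [YB12] is

$$T_\mu^{(\mathbf c)}x=J^\mu+A(x-J^\mu),\qquad A_{ij}=\sum_{k<\infty}c_{ik}\beta^k(P^k)_{ij}.$$

For a distribution $\nu$ on the positive integers, similarly,

$$T_\mu^{(\nu)}x=J^\mu+B(x-J^\mu),\qquad B=\sum_m\nu_m\beta^mP^m.$$

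Let $S$ be a subspace and $\xi$ a probability vector such that the semi-norm $\|x\|_\xi=(\sum_i\xi_ix_i^2)^{1/2}$ is a norm on $S$. Let $\Pi$ be the associated projection onto $S$. It is *on-policy* if $\xi$ is an invariant distribution of $P$.

Fix $\gamma\in(0,1)$ and put

$$a=1-\gamma.$$

At iteration $t$, the method of [YB12, Eq. (5.6)] takes a policy $\mu=\mu_t$ that is greedy for $J_{t-1}$. It then lets $J_t$ be the solution of

$$x\in S,\qquad \Pi\big(\zeta(x)-T^{(\mathbf c)}_\mu\zeta(x)\big)=0,\qquad\text{where }\ \zeta(x)=\big(x-aT_\mu^{(\nu)}J_{t-1}\big)/\gamma.$$

We study this equation itself, without simulation noise. Multiplying it by $\gamma$ gives

$$J_t\in S,\qquad \Pi(I-A)\big(J_t-J^\mu-aB(J_{t-1}-J^\mu)\big)=0. \tag{2.1}$$

This form is also meaningful for $\gamma=0$ and $\gamma=1$; the latter is ordinary API.

When $I-\Pi A$ is invertible, let $Q=(I-\Pi A)^{-1}\Pi(I-A)$. This is Scherrer's oblique projection onto $S$ [Sch10], and $J_t$ is the image of (1.1) under $Q$:

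$$J_t=GJ_{t-1}+Q(I-aB)J^\mu,\qquad G=aQB. \tag{2.2}$$

By *aggregation* we mean the architectures of [YB12, Section 4]. For these, $\Pi=\Phi D$, where the columns of $\Phi$ span $S$ and the rows of $\Phi$ and $D$ are probability vectors. In *hard aggregation*, the states are partitioned into cells of positive $\xi$-mass, $S$ consists of the vectors that are constant on cells, and $\Pi$ takes the $\xi$-average over each cell.

Under aggregation, $\|\Pi A\|_\infty\le\beta$. For on-policy projection with state-independent weights, $\|\Pi A\|_\xi\le\beta$. So $I-\Pi A$ is invertible in every case that we consider.

### 2.2 The Source of Instability

For a weight sequence $c$ and complex $z$ with $|z|\le1$, define

$$C(z)=\sum_{k<\infty}c_kz^k,\qquad F(z)=1-C(z),\qquad V(z)=\sum_m\nu_mz^m,$$

and let

$$F(z)V(z)=\sum_{k\ge1}h_kz^k.$$

If state $i$ uses the sequence $c$, then row $i$ of $(I-A)B$ is row $i$ of $\sum_kh_k\beta^kP^k$. Although $c$ and $\nu$ are nonnegative, the coefficients $h_k$ usually have both signs. With a lookup table, the factor $I-A$ cancels from (2.1). After projection it no longer does.

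**Example 2.1.** Take the deterministic cycle $0\to1\to\cdots\to5\to0$, with zero costs and uniform $\xi$. Use the cells $\{0,5\},\{1,4\},\{2,3\}$, and let $c_1=\nu_1=1$. The vector $x=(1,0,-1,-1,0,1)$ lies in $S$ and satisfies

$$\Pi Px=x/2,\qquad \Pi P^2x=-x/2.$$

Therefore

$$Gx=(1-\gamma)\,\frac{\beta(1+\beta)}{2-\beta}\,x.$$

For $\beta=0.9$, $\gamma=1/3$ and $J_0=x$, we obtain $J_t=(57/55)^tx$. Here there is only one policy, its cost lies in $S$, and the projection is on-policy hard aggregation. □

## 3 Boundedness under State Aggregation

For given $\beta,\gamma,\nu$, define

$$\rho(c)=\frac{a\sum_{k\ge1}|h_k|\beta^k}{1-C(\beta)}. \tag{3.1}$$

### 3.1 An Upper Bound

**Proposition 3.1.** *Suppose that the method uses aggregation, with possibly iteration-dependent $\xi$ and weights. If $\rho(c)\le\bar\rho$ for the weight sequence of every state at every iteration, then*

$$\|J_t\|_\infty\le\bar\rho\,\|J_{t-1}\|_\infty+4H\max_\mu\|J^\mu\|_\infty.$$

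*In particular, the iterates are bounded if $\bar\rho<1$.*

*Proof.* By (2.1), $J_t=\Phi r$, where

$$r=D\big(AJ_t+a(I-A)BJ_{t-1}+(I-A)(I-aB)J^\mu\big).$$

Let $\alpha_i$ be the $i$th row sum of $A$, and choose $j$ with $|r_j|=\|r\|_\infty$. Since $\|J_t\|_\infty\le\|r\|_\infty$,

$$\sum_iD_{ji}(1-\alpha_i)\,\|r\|_\infty\le\bar\rho\sum_iD_{ji}(1-\alpha_i)\,\|J_{t-1}\|_\infty+4\|J^\mu\|_\infty.$$

Divide by $\sum_iD_{ji}(1-\alpha_i)\ge1-\beta$. □

This bound separates the method from the λ-policy iteration schemes of [TS10] and [YB12, Section 5.1.1]. Those have the form (2.1) with $\gamma=0$, with $V(z)=(1-\lambda)z/(1-\lambda z)$, and with $C(\lambda z)$ in place of $C(z)$. All the $h_k$ are then nonnegative, so $\rho=V(\beta)<1$.

### 3.2 A Matching Example

The preceding proof allows no cancellation between terms and makes no use of on-policy projection. Nevertheless, its growth factor cannot be improved.

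Call a set $\mathcal C$ of weight sequences *sign-consistent* if there are signs $s_k\in\{-1,1\}$ such that $s_kh_k\ge0$ for all $k$ and all $c\in\mathcal C$. Every singleton is sign-consistent. If $\nu_m=1$ for some $m$, then every set is sign-consistent, because $h_m=1$ and $h_k\le0$ for $k\ne m$.

**Proposition 3.2.** *Fix $\beta,\gamma,\nu$, numbers $1<\rho'<\rho_0$, and $\epsilon>0$. Let $\mathcal C$ be a nonempty sign-consistent set with $\rho(c)\ge\rho_0$ for all $c\in\mathcal C$. Then there are a finite MDP, a hard aggregation and $J_0\in S$ with the following properties.*

*(a) The one-stage costs are $0$ or $1$, and there are exactly two deterministic stationary policies, $\pi_1$ and $\pi_2$. Each has a single recurrent class, which is aperiodic and meets every cell. The cost of $\pi_1$ is $0$ on its recurrent class, and the cost of $\pi_2$ is $H$ on its recurrent class.*

*(b) Under each policy, every cell has a designated state that carries at least a fraction $1-\epsilon$ of the invariant mass of the cell.*

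*(c) Suppose that the projection is on-policy and that, at each iteration, the designated states of the current policy use sequences from $\mathcal C$. The weights may otherwise be arbitrary. Then the greedy policy is unique and alternates between $\pi_1$ and $\pi_2$, and $\|J_t\|_\infty\ge(\rho')^t$ for all $t$.*

Taking $\mathcal C=\{c\}$ shows that, for state-independent weights, the threshold is $\rho(c)=1$. Above it, the supremum of the exponential growth rates is $\rho(c)$.

We describe the MDP here and verify its behavior in Appendix A. It depends on integers $K,R\ge1$ and a small $\eta>0$.

*Cells.* A hub state $o$ forms a cell by itself. The other $8R$ cells are labeled

$$(b,\sigma,\ell,s),\qquad b\in\{1,2\},\quad \sigma,s\in\{-1,1\},\quad 1\le\ell\le R.$$

Write $\bar b=3-b$. Relative to $b$, each of these cells has a *level* and a *target sign*:

- the cell $(b,\sigma,\ell,s)$ has level $\ell$ and target sign $\sigma$;
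- the cell $(\bar b,\sigma,\ell,s)$ has level $0$ and target sign $s$.

We call $j_b=(b,1,R,-1)$ the *signal cell* of $b$.

*States.* For each $b$ and each non-hub cell $j$, there is a separate deterministic path, called the $(b,j)$-path. Its first state, the *head*, belongs to cell $j$. Let $\ell$ and $\sigma$ be the level and target sign of $j$ relative to $b$.

- If $\ell=R$, the head leads directly to $o$.
- If $\ell<R$, the head is followed by $K$ further states and then by $o$. The $k$th of these states belongs to the cell $(b,\sigma,\ell+1,\sigma s_k)$.

*Controls and costs.* The only decision is at $o$, where there are two controls $b=1,2$. Policy $\pi_b$ uses control $b$. This control leads to the head of the $(b,j)$-path with probability

$$e^b_j=\begin{cases}\eta,&j=j_b,\\ \eta^{R+2-\ell},&j\ne j_b\text{ has level }\ell\text{ relative to }b,\end{cases}$$

and remains at $o$ otherwise. Control $b$ costs $b-1$, as does every step along a $(b,j)$-path.

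The idea is as follows. Under $\pi_b$, a path visits only cells that are much more probable than the cell of its head, so each cell is effectively represented by a head. Along a path, the old values are read with the signs of the $h_k$. The new values all have the target sign, so bootstrapping accumulates them. The amplified values end up in the cells with first label $\bar b$, and the signal cell then triggers the other policy, which reads them in turn.

This problem is easy for ordinary API. With $\gamma=1$, property (a) makes every iterate $J_t$, $t\ge1$, a constant vector. The optimal policy $\pi_1$ is therefore selected after one evaluation and retained. By contrast, the method in part (c) returns forever to a policy whose cost at $o$ is the largest possible for one-stage costs in $[0,1]$.

### 3.3 The Lookahead Needed

Define the *mean lookahead of a cell* to be the $\xi$-average of $\sum_k k\,c_{ik}$ over the cell.

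**Corollary 3.1.** *Let $\nu_m=1$, and put*

$$N^*=\frac1{\log(1/\beta)}\,\log\frac{1+(1-\gamma)\beta^m}{1-(1-\gamma)\beta^m}.$$

*(a) If $N>N^*$ is an integer, the choice $T^{(\mathbf c)}_\mu=T_\mu^N$ gives bounded iterates for every MDP and every aggregation.*

*(b) If $1\le N<N^*$, there are an MDP, a hard aggregation and $J_0\in S$ for which the on-policy iterates grow exponentially under every choice of state- and iteration-dependent weights that keeps the mean lookahead of each cell at most $N$.*

*Proof.* Here

$$\rho(c)=a\beta^m\,\frac{1+C(\beta)}{1-C(\beta)}.$$

This is increasing in $C(\beta)$ and equals $1$ at $C(\beta)=\beta^{N^*}$. Part (a) follows from Prop. 3.1.

For (b), choose $\alpha\in(\beta^{N^*},\beta^N)$. Apply Prop. 3.2 with $\mathcal C=\{c\mid C(\beta)\ge\alpha\}$ and $\epsilon=\beta^N-\alpha$. By Jensen's inequality, the average of $C(\beta)$ over each cell is at least $\beta^N$. Its value at the designated state is therefore at least $\beta^N-\epsilon=\alpha$, as required. □

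Thus, in the worst case, neither the shape of the weights nor their dependence on the state can reduce the mean lookahead of every cell below $N^*$. For example, if $\beta=0.99$, $\gamma=0.9$ and $m=1$, then $N^*\approx19.8$. Twenty steps always give bounded iterates, while no allocation of nineteen steps on average per cell can guarantee this.

## 4 Convergence for a Fixed Policy

Throughout this section the policy is fixed, the projection is on-policy, and one weight sequence $c$ is used at all states and iterations. The subspace $S$ is arbitrary. This setting also describes the full method near the optimal cost $J^*$, when $J^*\in S$ and its greedy policy is unique.

The iteration (2.2) is now affine. It converges if the spectral radius of $G$ is below $1$. It is unbounded for almost every $J_0\in S$ if that radius exceeds $1$.

### 4.1 The Worst-Case Growth Rate

Let $W(\beta)$ be the set of ratios

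$$w=\frac{\int FV\,d\tau}{\int F\,d\tau}, \tag{4.1}$$

where $\tau$ ranges over the probability measures on the disk $|z|\le\beta$. The denominator has real part at least $1-\beta$. Let

$$\kappa(\beta)=\sup\{|w|\mid w\in W(\beta)\}.$$

This function is nondecreasing in $\beta$.

We use two classical facts.

- If $P$ is a contraction on a complex Hilbert space and $x$ is a unit vector, then there is a probability measure on the unit circle whose $k$th moment is $\langle x,P^kx\rangle$ for every $k\ge0$. This follows from the unitary dilation theorem [SF70, Chap. I] and the spectral theorem. We take inner products to be linear in the second argument.
- Every point in the convex hull of a compact connected planar set is a convex combination of two points of the set [Fen29].

**Proposition 4.1.** *The value $\kappa(\beta)$ is attained by a measure supported on at most two points of the circle $|z|=\beta$. The supremum of the spectral radius of $G$, over all finite chains, invariant distributions and subspaces, is $(1-\gamma)\kappa(\beta)$. It is unchanged if we allow only chains with strictly positive transition probabilities and hard aggregations with two states per cell.*

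*Proof.* Let $w\in W(\beta)$, so that $\int F(V-w)\,d\tau=0$. By the Poisson formula, we may take $\tau$ to be supported on $|z|=\beta$. Then $0$ is in the convex hull of the image of this circle under $F(V-w)$. By the second fact above, $\tau$ may be taken to have at most two atoms. Such measures form a compact family, which proves the first assertion.

For the upper bound, restrict all vectors to the support of $\xi$. This is a closed set of the chain, and on it $P$ is a contraction for $\|\cdot\|_\xi$. Suppose $Gx=awx$ with $w\ne0$ and $x\ne0$. Then $x$ lies in the complexification of $S$, and we may assume $\|x\|_\xi=1$. The identity $\Pi(I-A)G=a\Pi(I-A)B$ gives

$$w\,\langle x,F(\beta P)x\rangle_\xi=\langle x,(FV)(\beta P)x\rangle_\xi.$$

By the first fact, $w\in W(\beta)$.

For the lower bound, consider masses $p_1,p_2>0$ at the points $z_s=\beta e^{2\pi\mathrm iv_s/d}$, $s=1,2$, where $v_1,v_2$ and $d\ge1$ are integers. These measures are dense among the two-point measures on the circle. Take the states $(j,s)\in\mathbb Z_d\times\{1,2\}$, with transitions

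$$(j,s)\to(j+v_s,s)$$

and invariant distribution $\xi(j,s)=p_s/d$. Aggregate the two states with the same $j$.

For $x(j,s)=e^{2\pi\mathrm ij/d}$ and $f=F$ or $f=FV$, we have

$$\Pi f(\beta P)x=\big(p_1f(z_1)+p_2f(z_2)\big)x.$$

Thus $Gx=awx$, with $w$ given by (4.1). Finally, replace $P$ by $(1-\eta)P+\eta\mathbf 1\xi'$. This matrix is strictly positive and has invariant distribution $\xi$, and the eigenvalues of $G$ depend continuously on $\eta$. □

Since $G$ does not depend on the costs, these examples can all be given zero costs, so that $J^\mu\in S$.

### 4.2 A Criterion for All Discount Factors

**Definition 4.1.** *The triple $(c,\nu,\gamma)$ is* uniformly stable *if the spectral radius of $G$ is below $1$ for every $\beta\in(0,1)$, every finite chain, and every on-policy projection.*

We say that $c$ has *finite mean* if $c_\infty=0$ and $\sum_{k<\infty}kc_k<\infty$. This includes TD(λ) for $\lambda<1$ and all weights of bounded support. For such $c$,

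$$\frac{F(z)}{1-z}=\sum_{j\ge0}\Big(\sum_{k>j}c_k\Big)z^j\ \longrightarrow\ \sum_kkc_k\qquad\text{as }z\to1,\ |z|\le1. \tag{4.2}$$

The next result is in the spirit of the frequency-domain criteria of feedback theory (cf. [Zam66]).

**Proposition 4.2.** *Let $c$ have finite mean. Then $(c,\nu,\gamma)$ is uniformly stable if and only if*

$$\operatorname{Re}\big[F(z)\big(1-a^2V(z)\big)\big]\ \ge\ a\,|F(z)|\,|1-V(z)|,\qquad\forall\,|z|=1. \tag{4.3}$$

*If (4.3) fails, then for every $\beta$ sufficiently close to $1$, the spectral radius exceeds $1$ for some strictly positive chain and some on-policy hard aggregation with two states per cell.*

*Proof.* For complex $u$ with $|u|\le a$, let

$$f_u=\frac{F\,(1-uV)}{1-u}=F+\frac u{1-u}\,F\,(1-V).$$

The number $u/(1-u)$ ranges over the disk with center $a^2/(1-a^2)$ and radius $a/(1-a^2)$. Hence

$$(1-a^2)\min_{|u|\le a}\operatorname{Re}f_u=\operatorname{Re}\big[F(1-a^2V)\big]-a|F|\,|1-V|.$$

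So (4.3) says that $\operatorname{Re}f_u\ge0$ on the unit circle for all $|u|\le a$.

Suppose that this holds. Each $f_u$ is analytic in the open unit disk and continuous on its closure, and $\operatorname{Re}f_u(0)>0$. By the minimum principle, $\operatorname{Re}f_u>0$ in the open disk. If some $w\in W(\beta)$ had $|w|\ge1/a$, then (4.1) would give $\int f_{1/w}\,d\tau=0$, which is impossible. Thus $a\kappa(\beta)<1$ for every $\beta$.

Conversely, suppose only that $a\kappa(\beta)\le1$ for every $\beta<1$. Fix $u$ with $0<|u|<a$. The convex hull of $\{f_u(z)\mid|z|<1\}$ does not contain $0$, since otherwise $1/u$ would belong to some $W(\beta)$. Therefore, for some real $\varphi$,

$$\operatorname{Re}\big(e^{\mathrm i\varphi}f_u(z)\big)\ge0,\qquad\forall\,|z|<1.$$

Take $z=1-re^{\mathrm i\psi}$ with $|\psi|<\pi/2$, divide by $r$, and let $r\downarrow0$. By (4.2) and $V(1)=1$, we obtain $\cos(\varphi+\psi)\ge0$ for all such $\psi$. This forces $e^{\mathrm i\varphi}=1$. Continuity in $u$ and $z$ now gives (4.3).

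Consequently, if (4.3) fails, then $a\kappa(\beta)>1$ for some $\beta$, and hence for all larger $\beta<1$. The last assertion follows from Prop. 4.1. □

### 4.3 TD(λ) and Other Choices of Weights

The criterion can be solved explicitly for the common weights. The calculations are given in Appendix B.

**Corollary 4.1.**

*(a) Let $c_1=1$, and let $\nu$ have finite mean $\bar m$. Uniform stability holds if and only if $\gamma\ge2\bar m/(2\bar m+1)$.*

*(b) Let $c_k=(1-\lambda)\lambda^{k-1}$ with $\lambda\in[0,1)$, and let $\nu_1=1$. Uniform stability holds if and only if*

$$1-\gamma\ \le\ \begin{cases}\dfrac{1+\lambda}{3-\lambda},&0\le\lambda\le1/3,\\[2ex] \sqrt{\dfrac{\lambda}{1+\lambda}},&1/3\le\lambda<1.\end{cases}$$

*(c) Suppose that $c$ has finite mean and is supported on the multiples of an integer $\ell\ge2$, while $\nu$ is not supported on those multiples. Then uniform stability fails for every $\gamma\in(0,1)$.*

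Part (c) shows that additional lookahead can be harmful. With $\nu_1=1$, the one-step equation is uniformly stable for $\gamma\ge2/3$, whereas the two-step equation is uniformly stable for no $\gamma<1$.

Part (b) shows a discontinuity. As $\lambda\uparrow1$, the threshold on $\gamma$ decreases only to $1-1/\sqrt2\approx0.293$. At $\lambda=1$, however, $G=a\Pi B$, and every $\gamma$ is uniformly stable. No other weights of finite mean remove this gap.

**Proposition 4.3.** *Let $\nu_m=1$ for some $m$. If $\gamma>1-1/\sqrt2$, then $(c,\nu,\gamma)$ is uniformly stable for some $c$ of finite mean. If $\gamma\le0.24$, it is uniformly stable for no such $c$.*

*Proof.* For the first statement, put $c_{mk}=(1-\lambda)\lambda^{k-1}$, $k\ge1$. The substitution of $z$ for $z^m$ reduces (4.3) to the case of Cor. 4.1(b), so any $\lambda<1$ sufficiently close to $1$ will do.

For the second, it suffices to consider $a=0.76$, because $G$ is proportional to $a$. Suppose (4.3) holds. In the open unit disk, write

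$$\log F(z)+\log(1-a^2z^m)=-\sum_{k\ge1}b_kz^k.$$

The series $-\log F=\sum_{j\ge1}C^j/j$ has nonnegative coefficients, so $b_m\ge a^2$.

The imaginary part of the left-hand side has absolute value below $\pi$. It extends continuously to the unit circle, except at the finitely many zeros of $F$. Denote its value at $e^{\mathrm i\theta}$ by $\psi(\theta)$. Dominated convergence gives

$$\pi a^2\le\pi b_m=-\int_0^{2\pi}\psi(\theta)\sin m\theta\,d\theta. \tag{4.4}$$

On the unit circle, (4.3) gives $\cos\psi\ge a|1-z^m|/|1-a^2z^m|$. Since

$$|1-a^2z^m|^2-a^2|1-z^m|^2=(1-a^2)^2,$$

it follows that almost everywhere

$$|\psi(\theta)|\le\arctan\frac q{|\sin(m\theta/2)|},\qquad q=\frac{1-a^2}{2a}.$$

Inserting this in (4.4), and using periodicity and the substitution $s=\sin(m\theta/2)$, we obtain

$$\pi a^2\le8\int_0^1s\arctan\frac qs\,ds=4\Big(q+\arctan q-q^2\arctan\frac1q\Big).$$

At $a=0.76$, the left-hand side exceeds $1.81$ and the right-hand side is below $1.80$. This is a contradiction. □

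## 5 Discussion

We have located the limits of the API method of [YB12] in two settings. Under aggregation, with an $m$-step optimistic update and fixed $\gamma<1$ and $m$, guaranteed boundedness requires a mean lookahead proportional to $H$ in some cell. For a fixed policy with on-policy projection and state-independent weights, short lookahead can suffice, but aggregation offers no worst-case advantage over arbitrary features.

The instability comes from applying the oblique projection to the optimistic part of (1.1). It can be avoided by approximating the two parts separately:

$$J_t=(1-\gamma)\,\Pi T_\mu^{(\nu)}J_{t-1}+\gamma\bar x,\qquad\text{where }\ \bar x=\Pi T_\mu^{(\mathbf c)}\bar x.$$

This agrees with the original method in the lookup table case. Its linear part is $a\Pi B$, so it is bounded under aggregation and convergent in the setting of Section 4, for all weights and all $\gamma$.

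Three questions remain open. We have not settled boundedness at $\rho(c)=1$. Corollary 3.1 constrains the mean lookahead of each cell, and does not address a budget averaged over the whole state space. Finally, Prop. 4.3 places the best threshold for finite-mean weights between $0.24$ and $1-1/\sqrt2$, without identifying it.

# Appendices

## A Proof of Proposition 3.2

In this appendix $\|\cdot\|$ is the sup-norm, and vectors in $S$ are indexed by cells.

### A.1 Choice of $K$ and $R$

For $c\in\mathcal C$ and $K\le\infty$, define the following sums over finite $k$:

$$\alpha_K=\sum_{k\le K}c_k\beta^k,\qquad h_K^\pm=a\sum_{k\le K,\ s_k=\pm1}|h_k|\beta^k.$$

We have $-(c*\nu)_k\le h_k\le\nu_k$, where $*$ denotes convolution. Hence $h_K^\pm\le1$ and $h_\infty^-\le\alpha_\infty$, and each of the three sums is within $\beta^K$ of its value at $K=\infty$. Moreover,

$$h_\infty^++h_\infty^-\ge\rho_0(1-\alpha_\infty),\qquad 0\le h_\infty^+-h_\infty^-=aV(\beta)(1-\alpha_\infty)\le1-\alpha_\infty.$$

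Since $1-\alpha_\infty\ge1-\beta$, the numbers $\alpha_\infty,h_\infty^+,h_\infty^-$ are all at least $2\delta$, where

$$\delta=(\rho_0-1)(1-\beta)/4.$$

In particular, $\delta<1$.

Fix $\rho_1\in(\rho',\rho_0)$. Choose $K$ so that $\beta^K\le\delta$ and $(2+\rho_1)\beta^K\le(\rho_0-\rho_1)(1-\beta)$. Then, for all $c\in\mathcal C$,

$$\min\{\alpha_K,h_K^+,h_K^-\}\ge\delta,\qquad h_K^++h_K^-\ge\rho_1(1-\alpha_K). \tag{A.1}$$

Next choose $R$ and $\omega\in(0,1/2]$ so that

$$(1-\omega)(1-\beta^R)\rho_1\ge\rho', \tag{A.2}$$

and put $\Lambda=6H\delta^{-R}$. None of these constants depends on $\eta$.

### A.2 Reduction to the Heads

Under $\pi_b$, the recurrent class consists of $o$ and the $(b,j)$-paths. It is aperiodic because of the self-transition at $o$, and every step in it costs $b-1$. This proves (a).

Each state on the $(b,j)$-path has invariant mass $\xi_oe_j^b$. Apart from the head of that path, the recurrent states of cell $j$ lie on paths whose heads are one level lower. Each of them has at most $\eta$ times the mass of the head. We designate $o$ and the heads of the $(b,j)$-paths. Then (b) holds for small $\eta$.

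The term $Q(I-aB)J^{\pi_b}$ in (2.2) depends only on the values of $J^{\pi_b}$ on the recurrent class, where that vector is constant. Since $Q\mathbf 1=\mathbf 1$ and $B\mathbf 1=V(\beta)\mathbf 1$, this term is a multiple of $\mathbf 1$, and so is $G\mathbf 1$. Thus the normalized vector $x=J_{t-1}-J_{t-1}(o)\mathbf 1$ is updated to

$$\tilde x=Gx-(Gx)_o\mathbf 1.$$

As $\eta\to0$, the matrix $D$ tends to the matrix $D^0$ that selects the designated states, and $P$ tends to the matrix $P^0$ in which $o$ is absorbing. Let $G^0$ be formed from $D^0$ and $P^0$, with the same weights as $G$. We have

$$\|P^k-(P^0)^k\|\le k\|P-P^0\|,$$

and the inverses appearing in $G$ and $G^0$ have norm at most $H$. Since $\sup_k k\beta^k<\infty$, it follows that $\|G-G^0\|\to0$ uniformly over all choices of weights.

Let $y=G^0x$. Because $x_o=0$ and $o$ is absorbing under $P^0$, we have $y_o=0$. Therefore

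$$\|\tilde x-y\|\le\varepsilon(\eta)\|x\|, \tag{A.3}$$

where $\varepsilon(\eta)\to0$ and does not depend on $b$ or on the weights.

Fix $\eta>0$ small enough that (b) holds and

$$\varepsilon(\eta)\le\frac{\omega\delta^R}{2\Lambda},\qquad 48RH\eta\le\frac{\delta^R}{4\Lambda}. \tag{A.4}$$

The second inequality implies $16R\eta<1$, so the entry probabilities sum to less than $1$.

### A.3 One Iteration

For $x\in S$ and a given $b$, put

$$M_\sigma=\max_{\ell,s}|x(b,\sigma,\ell,s)|,\qquad M=\max\{M_1,M_{-1}\}.$$

Call $x$ *$(b,E)$-aligned*, where $E>0$, if

$$x_o=0,\qquad s\,x(b,\sigma,\ell,s)\ge E\quad\forall\,\sigma,\ell,s,\qquad \|x\|\le\Lambda\min\{M_1,M_{-1}\}.$$

Choose $E_0\ge1$ with $\beta\eta\delta^RE_0>4\Lambda$.

**Lemma A.1.** *Let $x$ be $(b,E)$-aligned with $E\ge E_0$, and let $\pi_b$ be evaluated with weights as in Prop. 3.2(c). Then $\tilde x$ is $(\bar b,\rho'E)$-aligned, and $\pi_{\bar b}$ is its unique greedy policy.*

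*Proof.* Levels and target signs are taken relative to $b$. The heads at level $R$ lead directly to $o$, so $y$ vanishes at that level.

Consider a cell $j$ of level $\ell<R$ and target sign $\sigma$. With the weights of its head, the equation defining $y=G^0x$ reads

$$\begin{aligned}\sigma y_j={}&\sum_{k\le K}c_k\beta^k\,\sigma y(b,\sigma,\ell+1,\sigma s_k)\\&+h_K^+\,|x(b,\sigma,\ell+1,\sigma)|+h_K^-\,|x(b,\sigma,\ell+1,-\sigma)|.\end{aligned} \tag{A.5}$$

Fix $\sigma$, and let $u_\ell$ be the minimum of $\sigma y_j$ over the cells of level $\ell$ and target sign $\sigma$. Start from $u_R=0$. Downward induction, using (A.1), (A.5) and $\alpha_K\le\beta$, gives

$$u_\ell\ge\rho_1(1-\beta^{R-\ell})E.$$

In particular, all the terms in (A.5) are nonnegative. Hence (A.1) also gives

$$u_\ell\ge\delta u_{\ell+1},\qquad u_\ell\ge\delta\max_s|x(b,\sigma,\ell+1,s)|.$$

It follows that $u_0\ge\delta^RM_\sigma$. By the definition of the cells of level $0$, we have shown that

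$$s\,y(\bar b,\sigma,\ell,s)\ge\max\big\{\rho_1(1-\beta^R)E,\ \delta^RM_s\big\},\qquad\forall\,\sigma,\ell,s. \tag{A.6}$$

Equation (A.5) also gives $\|y\|\le\beta\|y\|+2M$, so $\|y\|\le2HM$.

By (A.3), (A.4) and alignment,

$$\|\tilde x-y\|\le\tfrac12\omega\delta^R\min\{M_1,M_{-1}\}.$$

Combining this with (A.2) and (A.6), we obtain

$$s\,\tilde x(\bar b,\sigma,\ell,s)\ge\max\big\{\rho'E,\ \tfrac12\delta^RM_s\big\},\qquad\|\tilde x\|\le3HM.$$

For each $\sigma$, both values of $s$ occur among the cells $(\bar b,\sigma,\ell,s)$. So

$$\max_{\ell,s}|\tilde x(\bar b,\sigma,\ell,s)|\ge\tfrac12\delta^RM\ge\|\tilde x\|/\Lambda.$$

This proves that $\tilde x$ is $(\bar b,\rho'E)$-aligned.

It remains to identify the greedy control. It minimizes $(v-1)+\beta\sum_je_j^v\tilde x_j$ over $v\in\{1,2\}$. Every entry probability other than that of the signal cell is at most $\eta^2$, so

$$\Big|\sum_je_j^v\tilde x_j-\eta\,\tilde x_{j_v}\Big|\le8R\eta^2\|\tilde x\|. \tag{A.7}$$

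We have $y_{j_b}=0$, while (A.6) and alignment give $y_{j_{\bar b}}\le-\delta^R\|x\|/\Lambda$. By (A.3) and (A.4),

$$\tilde x_{j_b}-\tilde x_{j_{\bar b}}\ge\frac{\delta^R}{2\Lambda}\|x\|.$$

Using (A.4), (A.7), $\|\tilde x\|\le3H\|x\|$ and $\|x\|\ge E_0$, we conclude that

$$\beta\sum_j\big(e_j^b-e_j^{\bar b}\big)\tilde x_j\ge\beta\eta\Big(\frac{\delta^R}{2\Lambda}-48RH\eta\Big)\|x\|\ge\frac{\beta\eta\delta^RE_0}{4\Lambda}>1.$$

The two control costs differ by $1$, so $\bar b$ is strictly preferred. □

To finish, let $J_0$ equal $sE_0$ on each cell $(1,\sigma,\ell,s)$ and $0$ elsewhere. This vector is $(1,E_0)$-aligned. The estimate (A.7), applied to $J_0$, together with $16R\eta<1$, shows that $\pi_1$ is its unique greedy policy.

By Lemma A.1 and induction, the policies alternate, and the normalized $t$th iterate has one component at least $(\rho')^tE_0$ and another at most $-(\rho')^tE_0$. Hence $\|J_t\|\ge(\rho')^tE_0\ge(\rho')^t$, which proves (c). □

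## B Derivations for Section 4.3

We prove Cor. 4.1 by applying Prop. 4.2. Throughout, $z=e^{\mathrm i\theta}$.

*Part (a).* Here $F=1-z$. With $U=F(1-V)$, condition (4.3) reads

$$(1-a^2)\operatorname{Re}F+a^2\operatorname{Re}U\ge a|U|.$$

We have $|U|\le\bar m|1-z|^2=2\bar m\operatorname{Re}F$. Also $U/\operatorname{Re}F\to-2\bar m$ as $\theta\to0$, by (4.2) applied to $\nu$. The condition is therefore equivalent to $1-a^2\ge2\bar m(a+a^2)$, that is, to $a\le1/(2\bar m+1)$.

*Part (b).* The case $\lambda=0$ follows from (a), so let $\lambda>0$. Here $F=(1-z)/(1-\lambda z)$ and $V=z$. With $r=|1-\lambda z|$, direct expansion gives

$$\begin{aligned}r^2\operatorname{Re}F&=(1-\cos\theta)(1+\lambda),\\ r^2\operatorname{Re}(zF)&=(1-\cos\theta)(1-\lambda+2\cos\theta),\\ r^2|F|\,|1-z|&=2r(1-\cos\theta).\end{aligned}$$

Thus (4.3) is equivalent to

$$1+\lambda-a^2(1-\lambda+2\cos\theta)-2ar\ge0,\qquad\forall\,\theta, \tag{B.1}$$

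where $\theta=0$ is included by continuity. Substituting $2\lambda\cos\theta=1+\lambda^2-r^2$, we can write this as

$$(ar-\lambda)^2\ge(1+\lambda)a^2-\lambda,\qquad\forall\,r\in[1-\lambda,1+\lambda]. \tag{B.2}$$

Put

$$t_1=\frac\lambda{1-\lambda},\qquad t_2=\sqrt{\frac\lambda{1+\lambda}},\qquad t_3=\frac{1+\lambda}{3-\lambda}.$$

If $a\le t_2$, the right-hand side of (B.2) is nonpositive, and the condition holds.

If $a>t_2$, the right-hand side is positive and $\lambda/a<1+\lambda$. Then (B.2) holds if and only if $\lambda/a<1-\lambda$ and the inequality holds at $r=1-\lambda$. At that point, the left-hand side of (B.1) equals

$$(1+a)\big(1+\lambda-a(3-\lambda)\big).$$

So in this case the condition is $t_1<a\le t_3$.

If $\lambda\ge1/3$, then $t_1\ge t_3$, and the threshold is $t_2$. If $\lambda\le1/3$, then $t_1\le t_2\le t_3$, where the second inequality follows from

$$(1+\lambda)^3-\lambda(3-\lambda)^2=(1-3\lambda)^2.$$

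The threshold is then $t_3$.

*Part (c).* Let $z_0=e^{2\pi\mathrm i/\ell}$. The assumptions give $F(z_0z)=F(z)$ and $V(z_0)\ne1$. By (4.2), $F(e^{\mathrm i\theta})/|F(e^{\mathrm i\theta})|$ tends to $-\mathrm i$ as $\theta\downarrow0$, and to $\mathrm i$ as $\theta\uparrow0$.

Suppose (4.3) holds. Evaluate it at $z_0e^{\mathrm i\theta}$, divide by $|F|$, and take these two limits. We obtain

$$\pm a^2\operatorname{Im}V(z_0)\ge a\,|1-V(z_0)|>0$$

for both signs, which is impossible. □
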